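# On the Glivenko-Cantelli Theorem of Pflug, Ruszczyński and Schultz: A Proof without Stability, Entropy or Symmetrization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug, Ruszczyński and Schultz showed that, under i.i.d. sampling, a uniform strong law of large numbers passes from the right hand side of a random linear program to its optimal value. The right hand side is assumed to be jointly measurable with a square integrable envelope, and the dual feasible set to be nonempty with a square integrable radius. This note derives their theorem, for Borel or analytic parameter sets, from the inequality $\max(\alpha,0)+\min(\beta,0)\le\max(\alpha,\beta)$, Fubini's theorem and the ordinary strong law. The same proof covers programs of random finite size, without their condition on the distribution of the columns, and convex programs over a compact set under a uniform Slater condition.

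**Key words:** Stochastic Programming, Random Recourse, Uniform Laws of Large Numbers.

# 1 Introduction

In a two-stage stochastic program a decision $x\in X\subset\mathbb R^{n_x}$ is fixed before the data are known, and a correction is paid for afterwards. With linear recourse this payment is

$$f(x,\omega)=\min\{q(\omega)^Ty \mid W(\omega)y=b(x,\omega),\ y\ge0\}. \tag{1.1}$$

Here $q$ and $W$ are a random vector and a random matrix on a probability space $(\Omega,\Sigma,P)$. The right hand side $b:X\times\Omega\to\mathbb R^m$ need not be continuous in $x$.

The expected payment is rarely available in closed form. One therefore draws independent observations $s_1,s_2,\dots$ with law $P$ and replaces

$$Pf(x)=\int f(x,\omega)\,P(d\omega)\qquad\text{by}\qquad P_nf(x)=\frac1n\sum_{i=1}^n f(x,s_i). \tag{1.2}$$

*If the sample means of $b$ converge uniformly on $X$ with probability one, do those of $f$?* Pflug, Ruszczyński and Schultz [7] proved that they do, under conditions (A1) and (A2) of section 3. They treated programs of fixed size first, and then, under further conditions, programs of random size and convex programs. These are Theorems 3.1, 5.1 and 6.2 of [7], in the numbering of the preprint. All three are proved here by one argument.

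Three approaches are already available. The proof in [7] rests on Talagrand's characterization of Glivenko-Cantelli classes by stability [9], and each extension needs its own approximation argument. Van der Vaart and Wellner [10] later showed that a continuous function of finitely many Glivenko-Cantelli classes is again such a class if it has an integrable envelope. This yields the fixed-size theorem, but it rests on the random entropy criterion of Giné and Zinn [2]. The most economical approach known to me uses Rademacher averages. One symmetrizes by means of a second sample and random signs, applies a contraction inequality ([4, Theorem 4.12], or Maurer's vector form [5], which uses Khintchine's inequality), and removes the signs by desymmetrization. Truncation and a passage from mean to almost sure convergence complete that proof.

The present proof uses neither characterization theorem, and it introduces no randomness beyond the given sample. Symmetrization, contraction and desymmetrization give way to one scalar inequality, Lemma 2.2, which compares the sample means of a function directly with those of its positive and negative parts. It implies that the empirical $L^1$ distances between right hand sides converge uniformly. A finite net then reduces the question to finitely many $x$.

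I am not aware of an earlier occurrence of Lemma 2.2, but several of the devices used are borrowed. Replacing one summand at a time, and comparing two parameter values at each step, is the pattern of the contraction proofs of Meir and Zhang [6] and Maurer [5]. A related bound for suprema of sums of absolute values, in terms of Rademacher averages, goes back to Giné and Zinn [2]. The block argument in Lemma 2.3 is the easy half of the subadditive method, applied to empirical measures by Steele [8]. Obtaining a finite net from empirical distances is also a known step; see Hanneke and Moran [3] for classes of sets.

# 2 Uniformity classes

A *parameter set* is a nonempty analytic (for instance, Borel) subset of a Euclidean space, with its Borel $\sigma$-algebra. Throughout, $X$ is a parameter set. Probability measures are completed, and $E$ denotes expectation over the sample.

These conventions serve only to make suprema measurable. By the projection theorem [1, Theorem III.23], if $T$ is a parameter set, the projection on $\Omega^n$ of a product measurable subset of $T\times\Omega^n$ is measurable for the completion of $P^n$. The same fact is used in [7, section 2], where the requirement on $X$ is left implicit.

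The notation (1.2) will be used for all integrands.

**Definition 2.1.** Let $T$ be a parameter set, and let $h:T\times\Omega\to\mathbb R$ be integrable in $\omega$ for each $t$. The function $h$ is a *$P$-uniformity class* if

$$\sup_{t\in T}|P_nh(t)-Ph(t)|\to0\quad\text{a.s.}$$

It is *dominated* if it is jointly measurable and $|h(t,\omega)|\le v(\omega)$ for all $t,\omega$, with an integrable $v:\Omega\to[0,\infty)$.

The dominated $P$-uniformity classes on $T$ form a vector space. The next two lemmas show that this space is closed under absolute values.

**Lemma 2.2.** *Let $h$ be dominated, and let $g,\bar g$ be the functions $\max(h,0)$ and $\min(h,0)$, in either order. Then, for every $n$,*

$$E\sup_T P_ng+\inf_T P\bar g\ \le\ E\sup_T P_nh. \tag{2.1}$$

**Proof.** Both $g$ and $\bar g$ are nondecreasing functions of $h$, and their sum is $h$. Hence, for all $t,t'\in T$,

$$g(t,\omega)+\bar g(t',\omega)\le\max\{h(t,\omega),h(t',\omega)\}.$$

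For every bounded Borel function $a$ on $T$ it follows that

$$[a(t)+g(t,\omega)]+[a(t')+\bar g(t',\omega)]\le\sup_T\,[a+h(\cdot,\omega)]+\sup_T a.$$

Take the supremum over $t$, integrate over $\omega$, and use $P\bar g(t')\ge\inf_TP\bar g$. Taking the supremum over $t'$ then cancels $\sup_Ta$ and leaves

$$\int\sup_T\,[a+g(\cdot,\omega)]\,P(d\omega)+\inf_TP\bar g\le\int\sup_T\,[a+h(\cdot,\omega)]\,P(d\omega). \tag{2.2}$$

Now put

$$M_k=E\sup_{t\in T}\Big[\sum_{i\le k}h(t,s_i)+\sum_{k<i\le n}g(t,s_i)\Big],\qquad k=0,\dots,n.$$

For $k\ge1$, fix all observations except $s_k$, and let $a$ be the sum of the terms with $i\ne k$. By (2.2) and Fubini's theorem, $M_{k-1}+\inf_TP\bar g\le M_k$. Summing over $k$ and dividing by $n$ gives (2.1). □

**Lemma 2.3.** *If $h$ is a dominated $P$-uniformity class, so is $|h|$.*

**Proof.** Let $v$ dominate $h$, let $g,\bar g$ be as above, and let $C$ be a nonempty Borel subset of $T$.

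Fix $k$ and cut $s_1,\dots,s_n$ into consecutive blocks of length $k$. The supremum over $C$ of $\sum_i g(t,s_i)$ is at most the sum of the suprema for the separate blocks. For complete blocks these suprema are i.i.d. and integrable. The incomplete block contributes $o(n)$, because $v(s_i)/i\to0$ a.s. The strong law and Lemma 2.2, applied on $C$, give

$$\limsup_{n\to\infty}\ \sup_CP_ng\ \le\ E\sup_CP_kg\ \le\ E\sup_CP_kh-\inf_CP\bar g\quad\text{a.s.}$$

As $k\to\infty$, the nonnegative variables $P_kv-\sup_CP_kh$ tend a.s. to $Pv-\sup_CPh$. Fatou's lemma therefore yields $\limsup_kE\sup_CP_kh\le\sup_CPh$, and so

$$\limsup_{n\to\infty}\ \sup_C\,(P_ng-Pg)\ \le\ \sup_C\,(Pg+P\bar g)-\inf_CPg-\inf_CP\bar g\quad\text{a.s.} \tag{2.3}$$

The functions $Pg$ and $P\bar g$ are bounded and Borel. Given $\epsilon>0$, split $T$ into finitely many Borel sets $C$ on each of which both vary by at most $\epsilon$. On each of these sets the right hand side of (2.3) is at most $2\epsilon$. Letting $\epsilon\to0$ along a sequence gives

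$$\limsup_{n\to\infty}\ \sup_T\,(P_ng-Pg)\le0\quad\text{a.s.}$$

The same holds for $\bar g$, since the order of $g$ and $\bar g$ was arbitrary. The identity

$$Pg-P_ng=(P_n\bar g-P\bar g)-(P_nh-Ph)$$

then supplies the bound in the other direction. Thus $\max(h,0)$ is a $P$-uniformity class, and so is $|h|=2\max(h,0)-h$. □

**Theorem 2.4.** *Let the components of $b:X\times\Omega\to\mathbb R^m$ be dominated $P$-uniformity classes, and let $f:X\times\Omega\to\mathbb R$ be measurable in $\omega$. Suppose that, for all $x,x',\omega$,*

$$|f(x,\omega)|\le V(\omega),\qquad|f(x,\omega)-f(x',\omega)|\le c(\omega)\,\|b(x,\omega)-b(x',\omega)\|, \tag{2.4}$$

*where $V$ is integrable, $c$ is finite and measurable, and the norm is Euclidean. Then $f$ is a $P$-uniformity class.*

**Proof.** Given $\epsilon>0$, choose $K>0$ so large that $r=2V\,\mathbf 1_{\{c>K\}}$ satisfies $Pr\le\epsilon$. Put

$$\rho(x,x',\omega)=K\sum_{j=1}^m|b_j(x,\omega)-b_j(x',\omega)|.$$

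By (2.4),

$$|f(x,\omega)-f(x',\omega)|\le\rho(x,x',\omega)+r(\omega). \tag{2.5}$$

Each difference $b_j(x,\omega)-b_j(x',\omega)$ is a dominated $P$-uniformity class on $X\times X$. By Lemma 2.3, so is $\rho$.

In particular, there are an $n$ and one realization $s_1,\dots,s_n$ with $\sup|P_n\rho-P\rho|\le\epsilon$. For this realization the vectors $(b(x,s_1),\dots,b(x,s_n))$, $x\in X$, form a bounded subset of $\mathbb R^{mn}$, and $P_n\rho$ is $K/n$ times their $\ell^1$ distance. Hence there is a finite set $N\subset X$ such that each $x\in X$ has an $x'\in N$ with $P_n\rho(x,x')\le\epsilon$, and consequently with

$$P\rho(x,x')\le2\epsilon. \tag{2.6}$$

Property (2.6) does not refer to the sample, and $N$ is fixed from now on. For an arbitrary sample, every $n$, and $x,x'$ as in (2.6), inequality (2.5) gives

$$|P_nf(x)-Pf(x)|\le\max_N|P_nf-Pf|+\sup_{X\times X}|P_n\rho-P\rho|+4\epsilon+P_nr+Pr.$$

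Almost surely the first two terms on the right tend to zero and $P_nr\to Pr$. Thus $\limsup_n\sup_X|P_nf-Pf|\le6\epsilon$ a.s. Let $\epsilon\to0$ along a sequence. □

# 3 Approximating linear recourse

The assumptions are those of [7], with the same labels. Write $U(\omega)=\{u:\ W(\omega)^Tu\le q(\omega)\}$ for the dual feasible set.

**(A1)** For some measurable $\bar u$ and some $c\in\mathcal L^2(\Omega,P)$, almost surely $\bar u(\omega)\in U(\omega)$ and $\|u\|\le c(\omega)$ for all $u\in U(\omega)$.

**(A2)** The components of $b$ are jointly measurable $P$-uniformity classes, and $\sup_{x\in X}\|b(x,\omega)\|\le v(\omega)$ a.s. for some $v\in\mathcal L^2(\Omega,P)$.

The sample almost surely avoids any given null set. In applying Theorem 2.4 one may therefore set $b$, $f$, $c$ and $v$ equal to zero on a null set outside which the assumptions hold. This is done below without further mention.

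**Theorem 3.1** ([7, Theorem 3.1]). *Under* (A1) *and* (A2), *the function $f$ in* (1.1) *is a $P$-uniformity class. Moreover, $\sup_x|f(x,\cdot)|\le cv$ a.s., and $cv\in\mathcal L^1(\Omega,P)$.*

**Proof.** The set $U(\omega)$ is nonempty and bounded. By linear programming duality the minimum in (1.1) is attained, and

$$f(x,\omega)=\max_{u\in U(\omega)}u^Tb(x,\omega).$$

Since $\|u\|\le c(\omega)$ on $U(\omega)$, this gives (2.4) with $V=cv$, which is integrable by the Cauchy-Schwarz inequality.

To check measurability, let $u$ be dual optimal. For every $y\ge0$,

$$f=u^TWy+u^T(b-Wy)\le q^Ty+c\,\|b-Wy\|, \tag{3.1}$$

with equality when $y$ is primal optimal. So $f$ is the infimum of the right hand side over the countably many rational $y\ge0$, and it is measurable. Theorem 2.4 now applies. □

The wording of (A2) in [7] could also be read as allowing the exceptional null set in $\|b(x,\omega)\|\le v(\omega)$ to depend on $x$. Under that reading the theorem would be false, so the common null set used above is the reading that the statement requires.

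**Example**

Let $X=\Omega=(0,1)$, with Lebesgue measure. Take $W=(1,-1)$, $q_1=q_2=\omega^{-1/3}$ and $b(x,\omega)=\omega^{-2/3}\mathbf 1_{\{x=\omega\}}$. Then (A1) holds with $c=\omega^{-1/3}$, and $b(x,\cdot)=0$ a.s. for each $x$. The observations are a.s. distinct and $\omega^{-2/3}$ is integrable, so

$$\sup_X|P_nb-Pb|=\frac1n\max_{i\le n}s_i^{-2/3}\to0\quad\text{a.s.}$$

However, $f(x,\omega)=\omega^{-1}\mathbf 1_{\{x=\omega\}}$. Thus $Pf=0$, while $\sup_XP_nf\ge1/(ns_n)$. By the second Borel-Cantelli lemma, the last quantity a.s. exceeds 1 infinitely often.

# 4 Recourse of random size

The number of columns played no part in the preceding estimates. Let $(q_i,w_i)$, $i=1,2,\dots$, be random vectors in $\mathbb R\times\mathbb R^m$, and put

$$f(x,\omega)=\min\Big\{\sum_{i=1}^\infty q_i(\omega)y_i\ \Big|\ \sum_{i=1}^\infty w_i(\omega)y_i=b(x,\omega),\ y\ge0\Big\}. \tag{4.1}$$

Condition (A1) now refers to $U(\omega)=\{u:\ w_i(\omega)^Tu\le q_i(\omega)\text{ for all }i\}$. One more assumption is made.

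**(A3)** Almost surely, only finitely many of the vectors $(q_i,w_i)$ are nonzero.

Theorem 5.1 of [7] also assumes a consistency condition, (A4), on the conditional laws of the columns given a bound on their number. That condition is not needed.

**Theorem 4.1.** *Under* (A1)-(A3), *the function $f$ in* (4.1) *is a $P$-uniformity class, and $\sup_x|f(x,\cdot)|\le cv$ a.s.*

**Proof.** For almost every $\omega$, deleting the zero vectors $(q_i,w_i)$ turns (4.1) into a finite linear program with the same value and the same set $U(\omega)$. Hence (2.4), with $V=cv$, and (3.1) hold as before. Measurability follows by taking the infimum in (3.1) over the countable set of finitely supported rational sequences $y\ge0$. Apply Theorem 2.4. □

# 5 Convex recourse

Let $\psi_0,\dots,\psi_m:\mathbb R^{n_y}\to\mathbb R$ be convex, let $Y\subset\mathbb R^{n_y}$ be convex and compact, and put

$$f(x,\omega)=\min\{\psi_0(y)\mid y\in Y,\ \psi_j(y)\le b_j(x,\omega),\ j=1,\dots,m\}. \tag{5.1}$$

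The constraint qualification of [7] is a uniform Slater condition.

**(A5)** For some $\delta>0$, almost every $\omega$ has the following property: each $x\in X$ admits a point $y^0\in Y$ with $\psi_j(y^0)\le b_j(x,\omega)-\delta$ for $j=1,\dots,m$.

**Theorem 5.1** ([7, Theorem 6.2]). *Under* (A2) *and* (A5), *the function $f$ in* (5.1) *is a $P$-uniformity class.*

**Proof.** The functions $\psi_j$ are continuous. So the minimum in (5.1) is attained, and $|f|\le V$ with the constant $V=\max_Y|\psi_0|$. Moreover, $f(x,\omega)\le\alpha$ holds exactly when $b(x,\omega)$ belongs to

$$\{z:\ \text{some }y\in Y\text{ has }\psi_0(y)\le\alpha\text{ and }\psi_j(y)\le z_j,\ j=1,\dots,m\}.$$

This set is closed because $Y$ is compact. Hence $f$ is measurable.

The Lipschitz bound comes from the usual mixing with a Slater point, which is also used in [7]. Fix $x,x',\omega$, and let $d=\|b(x,\omega)-b(x',\omega)\|$. Let $y'$ be optimal for $x'$, and let $y^0$ be the point that (A5) provides for $x$. Then $y=(\delta y'+d\,y^0)/(\delta+d)$ lies in $Y$, and for $j=1,\dots,m$,

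$$\psi_j(y)\le\frac{\delta\,(b_j(x,\omega)+d)+d\,(b_j(x,\omega)-\delta)}{\delta+d}=b_j(x,\omega).$$

Thus $y$ is feasible for $x$, and

$$f(x,\omega)\le\psi_0(y)\le\psi_0(y')+\frac d{\delta+d}\big(\psi_0(y^0)-\psi_0(y')\big)\le f(x',\omega)+\frac{2V}\delta\,d.$$

Exchanging $x$ and $x'$ gives (2.4) with $c=2V/\delta$. Apply Theorem 2.4. □

This proof needs only an integrable envelope for $b$, so it covers both readings of (A2) discussed in section 3. Indeed, under either reading $Pb$ is bounded. Put $b^*=\sup_x\|b(x,\cdot)\|$. The identity $b(\cdot,s_n)=nP_nb-(n-1)P_{n-1}b$ and uniform convergence give $b^*(s_n)/n\to0$ a.s. By the second Borel-Cantelli lemma, $\sum_nP\{b^*>n\}<\infty$, so $b^*$ is integrable.

# 6 Concluding remarks

The optimization problem entered only through measurability and the two bounds in (2.4). In particular, square integrability in Theorems 3.1 and 4.1 can be relaxed: it suffices that $c$ be finite and measurable and that $v$ and $cv$ be integrable.

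The argument also reproves the preservation theorem of [10] for classes that are dominated in the sense of Definition 2.1. Let $b$ be as in Theorem 2.4, with $\|b\|\le v$ and $v$ integrable. Let $f=\Phi(b)$ with $\Phi$ continuous, and let $|f|\le V$ with $V$ integrable. Given $\eta,R>0$, uniform continuity and boundedness of $\Phi$ on the ball of radius $R$ provide a $K$ such that $|\Phi(z)-\Phi(z')|\le K\|z-z'\|+\eta$ on that ball. Then (2.5) holds with $r=\eta+2V\mathbf 1_{\{v>R\}}$, whose integral can be made arbitrarily small. The rest of the proof of Theorem 2.4 is unchanged.

Like the results of [7], the theorems above are qualitative. When bounds for a finite sample are wanted, the contraction inequalities of [4, 5] give information that the present argument does not.
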